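# Base-Stock List-Price Policies with Reference Price Effects: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

We revisit the finite-horizon inventory and pricing model of Chen, Hu, Shum and Zhang (2016), which has piecewise linear demand, additive noise and loss-averse customers. Let $A$ be the price sensitivity, $\alpha$ the memory factor, and $\Delta\ge0$ the excess of the sensitivity to losses over the sensitivity to gains. Their main result asserts that a base-stock list-price policy is optimal when $\Delta\le 2A(1-\alpha)$. We give a short, self-contained proof of the base-stock property on this whole range, and of the list-price property for $\Delta\le A(1-\alpha)$. The latter proof is a single exchange of two optimal decisions and cites no result from lattice programming. The factor of two cannot be recovered: for all demand parameters with $A(1-\alpha)<\Delta\le 2A(1-\alpha)$, we construct an instance in which more inventory leads to a strictly higher optimal price.

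## 1. Introduction

The base-stock list-price policy is the benchmark for coordinating replenishment with pricing (Federgruen and Heching 1999). A firm short of stock orders up to a fixed level and charges a list price. An overstocked firm orders nothing and charges a price that falls as its inventory rises. When customers compare the price with a reference formed from past prices (Greenleaf 1995, Popescu and Wu 2007), a discount also depresses future demand, and the optimality of this policy is no longer evident.

Urban (2008) and Gimpl-Heersink (2008) study this interaction mainly over one or two periods, and Güler et al. (2014, 2015) study multi-period models with more general demand functions. The closest work is Chen et al. (2016), henceforth CHSZ; we follow the statements and numbering of their manuscript. They make the dynamic program concave by subtracting a quadratic term from the value function, which gives the base-stock property (their Theorem 1). The list-price property (their Theorem 2) is the harder half. Its proof uses two changes of variables, a case analysis across the kink in demand, and a five-variable reformulation with slack variables. It then relies on three applications of preservation results from Chen et al. (2013) and on a monotone selection theorem. We know of no simpler proof.

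We replace that argument by one exchange. After a linear change of the inventory variable, the ordering constraint involves a single increasing, convex and submodular function. Take optimal decisions at two states, sort their coordinates, and move each decision part of the way toward its sorted version. The resulting inequality completes the induction and shows that the price is monotone.

The exchange needs $\Delta\le A(1-\alpha)$, whereas CHSZ assume $\Delta\le 2A(1-\alpha)$. We show that **their Theorem 2 is false as stated**, and that it fails for some instance at every choice of demand parameters between the two bounds. Thus we prove their Theorem 1 in full, and their Theorem 2 for exactly those demand parameters, among the ones they allow, for which it is true.

Several ingredients are borrowed. The quadratic transformation and the induction for concavity are due to CHSZ, and we only shorten the verification. Our change of variable is one of their two, with the same induction hypothesis. Moving partway toward a meet and a join is an idea of Quah (2007), and the preservation theorem of Chen et al. (2013) rests on the same interplay of concavity and supermodularity. What we add is the treatment of the kink through one nonlinear constraint, the derivation of both conclusions from one exchange, and the counterexamples.

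Section 2 sets up the model, Section 3 states the results, and Section 4 concludes. The proofs are in the appendix.

## 2. The Model

There are $T$ periods, a discount factor $\gamma\in[0,1]$ and a unit ordering cost $c$. Orders arrive at once and shortages are backlogged. Prices and reference prices lie in $P=[\underline p,\overline p]$, where $\underline p\ge c$. At price $p$ and reference price $r$, expected demand is

$$d=B-Ap+\eta(r-p),\qquad \eta(z)=\min\{\eta^+z,\eta^-z\},$$

where $A,B>0$ and $0\le\eta^+\le\eta^-$. We write $\Delta=\eta^--\eta^+$. The next reference price, or *target*, is $q=\alpha r+(1-\alpha)p$, where $0\le\alpha<1$. Choosing $p$ is equivalent to choosing $q$, so we regard $p=(q-\alpha r)/(1-\alpha)$ and $d$ as functions of $(r,q)$ on the convex set

$$\mathcal D=\{(r,q): r\in P,\ p(r,q)\in P\}.$$

Realized demand $d+\varepsilon_t$ is nonnegative, and the $\varepsilon_t$ are independent with mean zero. Ending a period with inventory $I$ costs $h^0(I)$. The function $h(I)=h^0(I)+(1-\gamma)cI$ is convex and tends to infinity with $|I|$, and $\mathbb Eh(y-\varepsilon_t)$ is finite for all $y$.

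Let $x$ be the initial inventory and $y$ the expected ending inventory, so that $y+d$ is the order-up-to level. The optimal profit satisfies $v^0_{T+1}(x,r)=cx$ and

$$v_t^0(x,r)=\max_{y,q}\big\{(p-c)d-c(y-x)-\mathbb Eh^0(y-\varepsilon_t)+\gamma\mathbb Ev^0_{t+1}(y-\varepsilon_t,q):\ y+d\ge x,\ (r,q)\in\mathcal D\big\}.\tag{1}$$

The maxima are attained because $P$ is compact and $h$ is coercive. As in CHSZ, ties are broken in favor of the smallest $q$ and then the largest $y$. The selected target, price and order-up-to level are denoted by $q_t(x,r)$, $p_t(x,r)$ and $s_t(x,r)$.

We use two assumptions. The first is that of CHSZ, and the second implies the first.

**Assumption 1.** $\Delta\le 2A(1-\alpha)$.

**Assumption 2.** $\Delta\le A(1-\alpha)$.

Monotonicity is meant in the weak sense. A function $f$ of two real variables is *supermodular* if $f(a,b)+f(a',b')\ge f(a',b)+f(a,b')$ whenever $a\le a'$ and $b\le b'$, and *submodular* if $-f$ is supermodular. In particular, a convex function of $a-b$ is submodular, and so is a concave function of $a+\theta b$ for $\theta\ge0$. We write $\vee$ for maximum, $\wedge$ for minimum, and $z^+=z\vee0$.

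## 3. Main results

Following CHSZ, set

$$a=A(1+\alpha),\qquad \kappa=a+\eta^--\sqrt{a^2+2a\eta^-},\qquad \lambda=\frac{\kappa}{2(1-\alpha)},$$

and define $v_t(x,r)=v_t^0(x,r)-cx-\lambda r^2$. Then $v_{T+1}(x,r)=-\lambda r^2$, and (1) becomes

$$v_t(x,r)=\max_{y,q}\big\{\pi(r,q)+\mathbb E[\gamma v_{t+1}(y-\varepsilon_t,q)-h(y-\varepsilon_t)]:\ y+d\ge x,\ (r,q)\in\mathcal D\big\},\tag{2}$$

where $\pi(r,q)=(p-c)d-\lambda r^2+\gamma\lambda q^2$. Problems (1) and (2) have the same optimal decisions.

**Proposition 1 (One-Period Revenue).** *Suppose Assumption 1 holds.*

*(a) On $\mathcal D$, the function $\pi$ is jointly concave, and strictly concave in $q$.*

*(b) If $(r,q),(r',q')\in\mathcal D$ with $r\le r'$ and $q'\le q$, then $(r,q'),(r',q)\in\mathcal D$ and*
$$\pi(r,q')+\pi(r',q)\ge\pi(r,q)+\pi(r',q').$$

The *relaxed problem* is (2) without the constraint $y+d\ge x$. Let $[y_t(r),q_t(r)]$ be its selected solution, and let $s_t(r)=y_t(r)+d(r,q_t(r))$.

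**Theorem 1 (Base-Stock Property).** *Under Assumption 1, $v_t^0$ is increasing in $r$, while $v_t$ is decreasing in $x$ and jointly concave. The optimal target is unique at every state, and $s_t(x,r)=x\vee s_t(r)$. If $x\le s_t(r)$, then $q_t(x,r)=q_t(r)$ and $p_t(x,r)=p(r,q_t(r))$.*

To study the price of an overstocked firm, put

$$\theta=\frac{A+\eta^+}{1-\alpha},\qquad k=\frac{\Delta}{1-\alpha},\qquad u=x-\theta r,\qquad w=y-\theta q.$$

When customers perceive a gain, $\theta$ is the extra demand obtained by giving up one unit of the target. Substituting $r-p=(r-q)/(1-\alpha)$ into the demand function gives $d=\theta(r-q)-g(r,q)$, where

$$g(r,q)=Ar+k(q-r)^+-B=(A-k)r+k(q\vee r)-B.\tag{3}$$

The constraint $y+d\ge x$ therefore reads $w-g(r,q)\ge u$. The first expression in (3) shows that $g$ is convex and submodular. The second shows that $g$ is increasing in both variables when $k\le A$, which is Assumption 2. These three properties of $g$ are all that the exchange requires of the constraint.

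**Theorem 2 (List-Price Property).** *Under Assumption 2, $q_t(x,r)$ and $p_t(x,r)$ are decreasing in $x$.*

Together, Theorems 1 and 2 show that a reference-price-dependent base-stock list-price policy is optimal under Assumption 2. Assumption 1 alone does not suffice.

**Example 1.** Let $T=2$, $\gamma=1$, $c=0$, $P=[0,1]$, $\varepsilon_t=0$ and $h^0(I)=12|I|$. Let $B=10$, $A=1$, $\alpha=0$, $\eta^+=0$ and $\eta^-=2$. Assumption 1 holds, but the unique optimal first-period price is

$$p_1(x,1)=x-17\qquad\text{for }17\le x\le18.$$

Here the second-period price is at its upper bound. Raising the first price by $\delta$ loses $\delta$ units of sales now, but it reduces the loss perceived next period and so gains $2\delta$ units then. The firm clears extra stock by charging more. The next result shows that such a reversal can occur as soon as Assumption 2 fails.

**Theorem 3 (Sharpness).** *Fix any $A,\alpha,\eta^+,\eta^-$ that satisfy Assumption 1 but not Assumption 2. There is an instance with these parameters, $T=3$ and deterministic demand in which $p_1(x,r)<p_1(x',r)$ for some $r$ and some $x<x'$.*

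Formula (3) also locates the extra factor of two in CHSZ. Their proof writes the two linear pieces of the ordering constraint as equations with slack variables, in which $r$ has coefficients $A$ and $A-k$. The sign condition they check, nonnegativity of their matrix $N'M$, concerns the *sum* of these equations and gives $2A-k\ge0$. Replacing the two equations by their sum, however, changes the feasible set.

## 4. Concluding Remarks

Once the dynamic program is concave, the list-price property follows from one exchange. The exchange needs $g$ to be increasing, and within Assumption 1 this is exactly the condition on $(A,\alpha,\eta^\pm)$ that guarantees a monotone price in every instance. It always holds for loss-neutral customers.

Theorem 3 does not say that every instance violating Assumption 2 has a nonmonotone price. Our examples use a binding price ceiling and a kinked inventory cost, and restrictions on these features might allow a larger $\Delta$. We have not revisited the comparative statics and steady-state results of CHSZ (their Theorems 3 and 4), whose proofs do not invoke monotonicity of the price in inventory.

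## Appendix: Proofs

### Proof of Proposition 1

(a) The number $\kappa$ is the smaller root of $(\eta^--\kappa)^2=2a\kappa$, so either $0<\kappa<\eta^-$ or $\kappa=\eta^-=0$. We also have $(\eta^+-\kappa)^2\le2a\kappa$. Indeed, if $\kappa\le\eta^+$, then $0\le\eta^+-\kappa\le\eta^--\kappa$. Otherwise $\kappa-\eta^+$ is positive, at most $\kappa$, and at most $\Delta\le2a$.

Put $z=r-p$, so that $r=p+z$ and $q=p+\alpha z$. Because $p\ge c$, the function $\pi$ is the minimum over $\nu\in\{\eta^+,\eta^-\}$ of

$$\Big[-Ap^2+(\nu-\kappa)pz-\tfrac12\kappa(1+\alpha)z^2\Big]-(1-\gamma)\lambda q^2+(\text{affine terms}).$$

The bracket is concave since $(\nu-\kappa)^2\le2a\kappa$. Hence $\pi$ is concave. For fixed $r$, the coefficient of $p^2$ in each branch is $-A-\nu+\gamma(1-\alpha)\kappa/2$. This is negative because $\kappa<\eta^++2A$, which gives strict concavity in $q$.

(b) On the rectangle $[r,r']\times[q',q]$ the price lies between $p(r',q')$ and $p(r,q)$, so the rectangle is contained in $\mathcal D$. The right derivative of $(p-c)d$ with respect to the target is

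$$\big[d-(p-c)(A+\eta'(z))\big]/(1-\alpha),$$

where $\eta'$ is the left derivative of $\eta$. If the reference price rises with the target fixed, then $p$ falls and $z$ rises. Thus $d$ rises and both nonnegative factors $p-c$ and $A+\eta'(z)$ fall, so the derivative rises. Integrating over $[q',q]$ proves the inequality, since the terms involving $\lambda$ cancel. □

### Proof of Theorem 1

The claims on the value functions hold at $T+1$; assume them at $t+1$. Raising $r$ with $(y,p)$ fixed raises $d$ and $q$. This keeps the decision feasible in (1) and does not lower its value, so $v_t^0$ is increasing in $r$. Raising $x$ only shrinks the feasible set of (2), so $v_t$ is decreasing in $x$.

The objective of (2) is jointly concave by Proposition 1(a). Its constraints define a convex set of $(x,r,y,q)$, because $d$ is concave. Hence $v_t$ is concave. Strict concavity of $\pi$ in $q$ makes the optimal target unique, both in (2) and in the relaxed problem.

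If $x\le s_t(r)$, the relaxed solution is feasible for (2), so it is the selected solution of (2). Now let $x>s_t(r)$, and suppose that the selected solution $(y,q)$ has $y+d>x$. It is then a local, hence a global, maximizer of the relaxed problem. This forces $q=q_t(r)$ and $y\le y_t(r)$, so $y+d\le s_t(r)<x$, a contradiction. □

### Proof of Theorem 2

Let $W_t(u,r)=v_t(u+\theta r,r)$. By (2) and (3),

$$W_t(u,r)=\max_{w,q}\{F(r,w,q):\ w-g(r,q)\ge u,\ (r,q)\in\mathcal D\},$$

where $F(r,w,q)=\pi(r,q)+G(w,q)$ is concave by Proposition 1(a) and Theorem 1, and

$$G(w,q)=\mathbb E[\gamma W_{t+1}(w-\varepsilon_t,q)-h(w+\theta q-\varepsilon_t)].$$

We show by backward induction that $W_t$ is submodular. This holds for $W_{T+1}=-\lambda r^2$. If it holds for $W_{t+1}$, then $G$ is submodular, since $h$ is convex.

Fix $u<u'$ and $r\le r'$. Let $(w,q)$ be optimal at $(u,r)$ and let $(w',q')$ be optimal at $(u',r')$. Sort their coordinates:

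$$(w_1,q_1)=(w\vee w',\,q\wedge q'),\qquad (w_2,q_2)=(w\wedge w',\,q\vee q').$$

By Proposition 1(b) and the submodularity of $G$, the pairs $(r,q_1)$ and $(r',q_2)$ lie in $\mathcal D$, and

$$F(r,w_1,q_1)+F(r',w_2,q_2)\ge W_t(u,r)+W_t(u',r').\tag{4}$$

Put $u_1=w_1-g(r,q_1)$ and $u_2=w_2-g(r',q_2)$. Since $g$ is increasing, $u_1\ge w'-g(r',q')\ge u'$. Since $g$ is submodular,

$$u_1+u_2\ge w+w'-g(r,q)-g(r',q')\ge u+u'.$$

Let $\tau=(u'-u)/(u_1-u)\in(0,1]$, and define the decisions

$$X=(1-\tau)(w,q)+\tau(w_1,q_1),\qquad Y=(1-\tau)(w',q')+\tau(w_2,q_2).$$

We have $(1-\tau)u+\tau u_1=u'$ and $(1-\tau)u'+\tau u_2\ge u'-\tau(u_1-u)=u$. By convexity of $g$ and $\mathcal D$, it follows that $X$ is feasible at $(u',r)$ and $Y$ is feasible at $(u,r')$. Concavity of $F$ and (4) now give

$$W_t(u',r)+W_t(u,r')\ \ge\ F(r,X)+F(r',Y)\ \ge\ W_t(u,r)+W_t(u',r').\tag{5}$$

This completes the induction.

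Finally, take $r'=r$. The two ends of (5) are then equal, so $X$ is optimal at $(u',r)$. By uniqueness, its target is $q'$, and therefore $q'=(1-\tau)q+\tau(q\wedge q')\le q$. For fixed $r$, the variable $u$ increases with $x$ and the price increases with the target, so the theorem follows. □

### Verification of Example 1

Let $x=17+\rho$ with $\rho\in[0,1]$. Every feasible plan has

$$d_1=10-p_1,\qquad d_2\le10+2p_1-3p_2,\qquad y_1\ge x-d_1,\qquad y_2\ge x-d_1-d_2.$$

Since $h(y_1)\ge12y_1$ and $h(y_2)\ge2\rho y_2$, its profit is at most

$$(p_1+12+2\rho)(10-p_1)+(p_2+2\rho)(10+2p_1-3p_2)-(12+2\rho)x.$$

With $p_1=\rho+\xi$ and $p_2=1-\zeta$, where $\zeta\ge0$, this equals

$$-77-12\rho-\rho^2-(\xi+\zeta)^2-2\zeta^2-4(1-\rho)\zeta.$$

The bound is maximized only at $\xi=\zeta=0$. Charging $(\rho,1)$ and ordering nothing gives $y_1=7+2\rho$ and $y_2=0$, and attains this maximum. □

### Proof of Theorem 3

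Take $c=0$, $P=[0,1]$, $\varepsilon_t=0$ and $r_1=1$. We exhibit two plans and choose $\gamma$, $B$ and $h=h^0$ so that both are optimal. Write

$$\beta^\pm=A+\eta^\pm,\qquad b=(1-\alpha)\eta^->0,\qquad e=\Delta-A(1-\alpha)>0,$$

and note that $\beta^->\beta^+$ and $b+\alpha\beta^-=\beta^++e$.

*The plans.* Choose prices $p=(p_1,p_2,1)$ with $0<p_1<1$ and $r_2<p_2<1$. Let $p'=p+\delta(1,-\alpha,0)$, where $\delta>0$ is small enough that $p'$ satisfies the same strict inequalities. On both paths customers perceive a gain in period 1 and losses in periods 2 and 3, and $r_3'=r_3$. Hence

$$d_1'=d_1-\beta^+\delta,\qquad d_2'=d_2+(\beta^++e)\delta,\qquad d_3'=d_3.$$

Start the plans from $x=d_1+d_2+d_3$ and $x'=x+e\delta$, respectively, and order nothing. For large $B$, demand is positive for all $r,q\in P$, and the ending inventories satisfy

$$0=y_3=y_3'<y_2=y_2'<y_1<y_1'.$$

*The cost function.* For the first plan, set $m_3=1$ and define $m_2$ and $m_1$ by

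$$\beta^-m_2=d_2+\gamma bm_3,\qquad \beta^+m_1=d_1+\gamma bm_2+\gamma^2\alpha bm_3.\tag{6}$$

Put $\mu_t=m_t-p_t$ and $\sigma_t=\mu_t-\gamma\mu_{t+1}$, with $\mu_4=0$. Define primed quantities for the second plan in the same way, starting from $m_3'=B/(2\beta^-)$.

As $B\to\infty$, every demand is $B+O(1)$. So $(\sigma_1,\sigma_2,\sigma_3)/B$ and $(\sigma_1',\sigma_2',\sigma_3')/B$ converge, respectively, to

$$\Big(\frac1{\beta^+},\frac1{\beta^-},0\Big)+O(\gamma)\qquad\text{and}\qquad\Big(\frac1{\beta^+},\frac1{\beta^-},\frac1{2\beta^-}\Big)+O(\gamma).$$

Moreover, by (6),

$$\frac{\sigma_1'-\sigma_1}{B}\ \to\ \frac{\gamma^2b}{2\beta^-}\cdot\frac{b+\alpha\beta^--\beta^+}{\beta^+\beta^-}=\frac{\gamma^2be}{2\beta^+(\beta^-)^2}.$$

Fix a small $\gamma>0$ and then a large $B$, so that $\beta^-m_3\le d_3$, $\beta^-m_3'\le d_3'$, and

$$0=\sigma_3<\sigma_3'<\sigma_2\wedge\sigma_2'\le\sigma_2\vee\sigma_2'<\sigma_1<\sigma_1'.$$

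All $\mu_t$ and $\mu_t'$ are then nonnegative. Let $h$ be the continuous piecewise linear function with $h(0)=0$, breakpoints $0,y_2,y_1'$, and successive slopes $-1,\sigma_3',\sigma_1,\sigma_1'$. It is convex and coercive. For each $t$, it has $\sigma_t$ as a subgradient at $y_t$ and $\sigma_t'$ as a subgradient at $y_t'$.

*Optimality.* Consider any feasible plan $(\tilde p,\tilde y)$ starting from $\tilde y_0=x$. Adding the nonnegative terms $\gamma^{t-1}\mu_t(\tilde y_t+\tilde d_t-\tilde y_{t-1})$ to its profit gives the upper bound

$$L(\tilde p)+\sum_{t=1}^3\gamma^{t-1}[\sigma_t\tilde y_t-h(\tilde y_t)]-\mu_1x,\qquad L(\tilde p)=\sum_{t=1}^3\gamma^{t-1}(\tilde p_t+\mu_t)\tilde d_t.$$

The bound is exact for the first plan, and each bracket is maximized at $\tilde y_t=y_t$.

The function $L$ is concave on $P^3$. Indeed, each $\tilde d_t$ is concave in $\tilde p$, each $\tilde r_t$ is affine in $\tilde p$, and Proposition 1(a) applies to

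$$\sum_{t=1}^3\gamma^{t-1}\tilde p_t\tilde d_t=\sum_{t=1}^3\gamma^{t-1}\pi(\tilde r_t,\tilde r_{t+1})+\lambda r_1^2-\gamma^3\lambda\tilde r_4^2.$$

At $p$, the function $L$ is differentiable. Its first two partial derivatives vanish by (6), and the third is $\gamma^2(d_3-\beta^-m_3)\ge0$. Since $p_3=\overline p$, the point $p$ maximizes $L$ on $P^3$.

Thus the first plan is optimal from $x$. The same argument shows that the second is optimal from $x'$. By the uniqueness in Theorem 1, $p_1(x',1)=p_1(x,1)+\delta$, although $x'>x$. □
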